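\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ok}{\mathcal{O}_k}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Block-encoding polynomially decaying kernels\\ without hierarchical matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum linear algebra on a dense matrix calls for a block-encoding with a small normalization factor. Nguyen, Kiani and Lloyd used hierarchical matrices to construct one for kernels $\|x-x'\|^{-p}G(x,x')$, with $p>0$ and $G$ bounded, on a regular grid of fixed dimension. Their circuit uses two entry queries and polylogarithmically many gates. We give a short proof that needs neither a hierarchy nor a weighted state preparation. The naive circuit, a uniform superposition over the diagonals of the matrix, attains the same normalization factor up to a constant once each diagonal is repeated a suitable number of times. This factor is optimal up to a constant if $\operatorname{Re}G$ is bounded below by a positive constant, or if $p$ exceeds the dimension and some entry has constant size. The original statement asserts optimality for every bounded $G$. We show that this is false when the circuit sees the kernel only through queries.
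\end{abstract}

\section{Introduction}

Quantum singular value transformation \cite{gslw} and the fastest linear systems solvers \cite{costa} receive a matrix $\K$ as the corner $\K/\alpha$ of a unitary. Their cost grows with $\alpha/\|\K\|$. For a dense $N\times N$ matrix with entries of modulus at most $1$, the naive construction gives $\alpha=N$. This is far too large for decaying kernels: the matrix with off-diagonal entries $1/|i-j|$ has norm $\Theta(\log N)$.

Nguyen, Kiani and Lloyd \cite[Lemma 4.3]{nkl} removed this loss for polynomially decaying kernels. They split $\K$ into a near-diagonal part and logarithmically many levels of admissible blocks. They then compose four block-encoding lemmas, for dense, sparse, block-sparse and linearly combined matrices. The normalization factor is compared with the norm in three ranges of the exponent, and higher dimensions need a further geometric analysis. This hierarchical method was extended in \cite{berntson}. A different one, based on low-rank compression, appears in \cite{tang}.

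The shortest alternative that we know of, and the closest to this paper, is the rejection sampling method of Lemieux et al.\ \cite[Sections 3 and 5]{lemieux}. In its Toeplitz form, one prepares a weighted reference state over the diagonals, shifts the index, and corrects the amplitude. Babbush et al.\ \cite{babbush} had earlier encoded the Coulomb operator as a weighted sum of shifts; see also \cite{sunderhauf} for Toeplitz matrices. For power laws, the hierarchy then reappears in the reference state. One prepares weights on dyadic scales and, controlled on the scale, a superposition over the corresponding region.

We show that these steps can be omitted as well (Table~\ref{tab:compare}). We keep the naive circuit, but let several values of its uniform ancilla register select the same diagonal. The number of values given to each diagonal is read off from the antiderivative of a power. A single argument covers every exponent $p>0$ and every dimension $d$, and the quantum part of the proof is one matrix element calculation. The simplification concerns the construction and its proof; we do not claim a smaller gate count.

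\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Method & Pieces of the matrix & Ancilla state\\ \hline\hline
Hierarchical \cite{nkl} & admissible blocks, near field & weighted levels, then blocks, then rows\\ \hline
Reference state \cite{lemieux,babbush} & diagonals & weighted scales, then a region per scale\\ \hline
This paper & diagonals & one layer of Hadamard gates
\end{tabular}
\caption{Ingredients of block-encodings of polynomially decaying kernels.}
\label{tab:compare}
\end{table}

Theorem~\ref{thm:main} applies to $\|x-x'\|^{-p}G(x,x')$ on a regular grid, for every bounded $G$. It meets the query, gate and ancilla bounds of \cite[Lemma 4.3]{nkl}, and its normalization factor agrees with theirs up to a constant. It is therefore optimal for exactly the same kernels. One clause of the original statement needs correction. The norm lower bound in \cite{nkl} is derived for $G=1$, but $\alpha=\Theta(\|\K\|)$ is asserted for all bounded $G$. We prove this equality when $\operatorname{Re}G=\Omega(1)$, and when $p>d$ and some entry has modulus $\Omega(1)$. Proposition~\ref{prop:counter} shows that in the oracle model it cannot hold without a further hypothesis.

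The individual devices that we use are known. Replacing a weight by many terms of equal weight appears in Hamiltonian simulation \cite{bccks} and coherent alias sampling \cite{alias}. Selecting an outcome through an antiderivative is inverse transform sampling \cite{devroye}, and integrability was used for state preparation in \cite{gr}. Our contribution is the proof obtained by applying these devices to the diagonals of a kernel matrix.

Section~\ref{sec:background} fixes the setting. Sections~\ref{sec:naive} and~\ref{sec:poly} contain the whole proof of the main theorem. Section~\ref{sec:variant} gives a variant without rotations, and Section~\ref{sec:notes} discusses general $G$.

\section{Background on kernel matrices and block-encodings}\label{sec:background}

\subsection{Kernel matrices}

Fix $p>0$ and an integer $d\ge1$; implied constants may depend on both. Let $n\ge2$ be a power of two, $\Lambda=\{0,\dots,n-1\}^d$ and $N=n^d$. For $t\in\mathbb{Z}^d$ put $r(t)=\max\{1,\|t\|_\infty\}$. We consider complex matrices $\K$ satisfying
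\begin{equation}\label{eq:decay}
|K_{ij}|\le W_{ij}:=r(i-j)^{-p}\qquad(i,j\in\Lambda).
\end{equation}
The \emph{diagonal with offset} $t$ consists of the entries with $i-j=t$.

The matrices of \cite{nkl} have bounded entries $K_{ii}$, and $K_{ij}=\|x_i-x_j\|^{-p}G(x_i,x_j)$ for $i\neq j$, where $x_i=i$ and $G$ is bounded. They satisfy \eqref{eq:decay} after division by a constant power of two. So do the matrices from any points with $\|x_i-x_j\|=\Theta(\|i-j\|_\infty)$.

\subsection{Block-encodings and the input model}

\begin{definition}[Block-encoding \cite{gslw,nkl}]
A unitary $U$ is an $(\alpha,a,\varepsilon)$-block-encoding of $\K$ if
\[
\big\|\K-\alpha(\bra{0^a}\otimes I)U(\ket{0^a}\otimes I)\big\|\le\varepsilon .
\]
It is \emph{optimal} if $\alpha=\Theta(\|\K\|)$.
\end{definition}

We take $0<\varepsilon<1$ and follow the conventions of \cite{nkl}. Workspace that always returns to $\ket{0}$ is not counted in $a$. Entries are supplied by an oracle
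\[
\Ok:\ket{i}\ket{j}\ket{y}\mapsto\ket{i}\ket{j}\ket{y\oplus\tilde K_{ij}},
\]
where $\tilde K_{ij}$ is a fixed-point description of $K_{ij}$ with $O(\polylog\frac N\varepsilon)$ bits, regarded as exact. (Truncating real and imaginary parts towards zero after $\lceil\log_2\frac{2N}{\varepsilon}\rceil$ places preserves \eqref{eq:decay} and changes $\K$ by less than $\varepsilon$ in norm.)

The proof uses two standard facts about classical computation. A Boolean circuit of size $T$ can be run reversibly, with clean workspace, using $O(T)$ NOT, CNOT and Toffoli gates \cite{bennett}. Arithmetic operations, powers, logarithms and inverse trigonometric functions can be evaluated at a cost polynomial in the number of input and output digits \cite{brent}. The necessary digits of the constant $p$ are built into the circuit.

\section{Naive block-encoding with repeated diagonals}\label{sec:naive}

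The naive block-encoding \cite[Lemma 48]{gslw} can be described as follows: choose an offset uniformly, write the corresponding entry into an amplitude, and add the offset to the index. If an offset occurs several times among the choices, its copies can share the entry equally. Large entries then receive many copies and small entries few.

\begin{lemma}[Repeated diagonals]\label{lem:repeat}
Let $\tau:\{0,\dots,2^B-1\}\to\{-n,\dots,n-1\}^d$, and let $m(t)=|\tau^{-1}(t)|$. Suppose that $u\mapsto(\tau(u),m(\tau(u)))$ has a Boolean circuit of size $T$, and that an integer $1\le D\le 2^B$ satisfies
\[
m(i-j)>D|K_{ij}|\qquad(i,j\in\Lambda).
\]
Put $\alpha=2^B/D$. Then $\|\K\|\le\alpha$, and $\K$ has an $(\alpha,B+1,\varepsilon)$-block-encoding using two queries to $\Ok$ and $O(T)+\operatorname{poly}(B,\log\frac N\varepsilon)$ one- and two-qubit gates.
\end{lemma}

\begin{proof}
Let $g(u,j)=DK_{j+\tau(u),j}/m(\tau(u))$ if $j+\tau(u)\in\Lambda$, and $g(u,j)=0$ otherwise. Then $|g|\le1$. Let $V$ be a controlled rotation followed by a controlled cyclic shift:
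\[
V\ket{u}\ket{0}\ket{j}=\ket{u}\Big(g(u,j)\ket0+\sqrt{1-|g(u,j)|^2}\,\ket1\Big)\ket{j+\tau(u)\bmod n}.
\]
Set $U=(H^{\otimes B}\otimes I)V(H^{\otimes B}\otimes I)$. Shifts that wrap around the grid have $g=0$, so
\begin{equation}\label{eq:block}
\bra{0^B,0,i}U\ket{0^B,0,j}=\frac1{2^B}\sum_{u:\,\tau(u)=i-j}\frac{DK_{ij}}{m(i-j)}=\frac{K_{ij}}{\alpha}.
\end{equation}
Since $U$ is unitary, $\|\K\|\le\alpha$.

To implement $V$, compute $\tau(u)$, $m(\tau(u))$ and $j+\tau(u)$ in workspace, and query $\Ok$ at $(j+\tau(u)\bmod n,\,j)$. Compute angles $\theta,\varphi$ of $O(\log\frac{2\alpha}{\varepsilon})$ bits such that $\tilde g=e^{\ii\varphi}\cos\theta$ is within $\varepsilon/\alpha$ of $g(u,j)$. Rotate the middle qubit by $\theta$ and give its $\ket0$ component the phase $e^{\ii\varphi}$, using one controlled gate per bit. Erase the workspace, which takes the second query. Finally recompute $\tau(u)$, add it to $j$ modulo $n$, and erase it. This has the stated cost.

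The block of the resulting circuit is the average over $u$ of a cyclic shift times the diagonal matrix with entries $\tilde g(u,j)$. Each term is within $\varepsilon/\alpha$ in norm of its ideal value. Hence the block is within $\varepsilon/\alpha$ of $\K/\alpha$.
\end{proof}

\section{Block-encoding of kernel matrices via repeated diagonals}

\subsection{Polynomially decaying kernels}\label{sec:poly}

It remains to choose $\tau$. We list the offsets roughly by size and give each one an interval of values of $u$. Both the normalization factor and the operator norm will be compared with the sum
\[
\sigma=\sum_{z=1}^{N}z^{-p/d}.
\]

\paragraph{Listing the offsets}
For $d=1$ the list is $0,-1,1,-2,2,\dots$, whose term number $y\ge0$ is $(-1)^y\lceil y/2\rceil$. In general we interleave $d$ such lists in Morton order \cite{morton}. Let $M=(2n)^d=2^dN$. For $0\le z<M$, deal the binary digits of $z$, least significant first, in turn to $d$ integers $y_1,\dots,y_d<2n$. Let $t_z$ have coordinates $(-1)^{y_k}\lceil y_k/2\rceil$. This lists each point of $\{-n,\dots,n-1\}^d$ once.

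Each $y_k$ is at most $2r(t_z)$, so it has at most $\log_2(4r(t_z))$ digits. Thus $z<(4r(t_z))^d$, which gives
\begin{equation}\label{eq:list}
z+2\le(5r(t_z))^d .
\end{equation}

\paragraph{Assigning the intervals}
Let
\[
F(z)=5^p\int_1^{z+1}x^{-p/d}\,dx .
\]
This function is given in closed form by a power or a logarithm. By \eqref{eq:list},
\[
F(z+1)-F(z)\ge5^p(z+2)^{-p/d}\ge r(t_z)^{-p}.
\]
Put $D=N$. For $0\le z\le M$, evaluate and round $DF(z)+2z$ by a fixed procedure to obtain an integer $s_z$ with
\[
|s_z-DF(z)-2z|<1 .
\]
In particular $s_0=0$. The term $2z$ absorbs the rounding, so
\begin{equation}\label{eq:gap}
s_{z+1}-s_z>D\,r(t_z)^{-p}\qquad(0\le z<M).
\end{equation}
Round $s_M$ up to a power of two, $2^B$. This preserves \eqref{eq:gap}. Now define
\[
\tau(u)=t_z\qquad\text{for }s_z\le u<s_{z+1}.
\]
Then $m(t_z)=s_{z+1}-s_z$ exactly. Binary search finds $z$ from $u$ with $O(\log N)$ evaluations of $s_z$, so $\tau(u)$ and $m(\tau(u))$ have circuits of size $O(\polylog N)$. By \eqref{eq:decay} and \eqref{eq:gap}, Lemma~\ref{lem:repeat} applies to both $\K$ and $\W$.

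Since $F(M)\le5^p\sum_{z=1}^Mz^{-p/d}\le5^p2^d\sigma$ and $M/D\le2^d$, the normalization factor satisfies
\begin{equation}\label{eq:upper}
\alpha=\frac{2^B}{D}\le\frac{2\,(DF(M)+2M+1)}{D}\le2^{d+1}(5^p+3)\,\sigma .
\end{equation}

\paragraph{Bounding the operator norm}
Fix $j\in\Lambda$ and $1\le z\le N$. Some cube in $\Lambda$ with $\lceil z^{1/d}\rceil$ sites per side contains $j$. It has at least $z$ sites $i$, and all of them satisfy $r(i-j)\le z^{1/d}$. Hence the $z$-th largest entry in column $j$ of $\W$ is at least $z^{-p/d}$, and the column sums to at least $\sigma$. With $\ket{\mathbf1}$ the normalized all-ones vector, we get
\begin{equation}\label{eq:lower}
\sigma\le\bra{\mathbf1}\W\ket{\mathbf1}\le\|\W\|\le\alpha .
\end{equation}

These estimates give the main theorem.

\begin{theorem}[Block-encoding of polynomially decaying kernels]\label{thm:main}
Fix $p>0$ and $d\ge1$. Every matrix $\K$ satisfying \eqref{eq:decay} has an $(\alpha,\,2\log_2N+O(1),\,\varepsilon)$-block-encoding with
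\[
\alpha=\Theta(\|\W\|)=\Theta(\sigma),
\]
using two queries to $\Ok$ and $O(\polylog\frac N\varepsilon)$ one- and two-qubit gates. Moreover, $\alpha=\Theta(\|\K\|)$ if, for a constant $c>0$, either
\begin{enumerate}
\item[(a)] $\operatorname{Re}K_{ij}\ge c\,W_{ij}$ for all $i\ne j$, or
\item[(b)] $p>d$ and $\max_{i,j}|K_{ij}|\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:repeat}, \eqref{eq:upper} and \eqref{eq:lower}. The ancilla count holds because $2^B=N\alpha=O(N^2)$.

For the second, we already know that $\|\K\|\le\alpha=O(\sigma)$. In case (a), let $\K'$ be $\K$ with its main diagonal set to zero. The deleted part has norm at most $\|\K\|$, so \eqref{eq:lower} gives
\[
2\|\K\|\ge\|\K'\|\ge\operatorname{Re}\bra{\mathbf1}\K'\ket{\mathbf1}\ge c(\sigma-1).
\]
This is $\Omega(\sigma)$ because $\sigma\ge1+2^{-p/d}$. In case (b), $\sigma=O(1)$ and $\|\K\|\ge c$.
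\end{proof}

\begin{remark}[Comparison with the hierarchical construction]
The sum $\sigma$ has order $1$, $\log N$ or $N^{1-p/d}$ for $p>d$, $p=d$ or $p<d$, respectively. These are the orders of the normalization factors in \cite{nkl}. Case (a) includes the pure kernel $G=1$, with arbitrary bounded self-interactions, for all $p$ and $d$.
\end{remark}

\subsection{A variant without rotations}\label{sec:variant}

An entry need not be shared equally among the copies of its diagonal. By \eqref{eq:gap}, its interval is long enough to hold $D|K_{ij}|$ in unary. We may therefore accept an initial part of the interval and reject the rest. This is the inequality test of Sanders et al.\ \cite{sanders}, performed on the register that already selects the diagonal. A related use of intervals, for explicitly stored matrices, appears in \cite[Lemma 5.4]{synthesis}.

\begin{prop}[Block-encoding by counting]\label{prop:counting}
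Every $\K$ satisfying \eqref{eq:decay} has an $(\alpha',O(\log\frac N\varepsilon),\varepsilon)$-block-encoding with $\alpha'=\Theta(\|\W\|)$, using two queries to $\Ok$ and $O(\polylog\frac N\varepsilon)$ Clifford and Toffoli gates.
\end{prop}

Apart from two phase gates, this circuit is a classical reversible computation between two layers of Hadamard gates. The proof is in Appendix~\ref{app:counting}.

\subsection{Notes on general bounded $G$}\label{sec:notes}

Three examples besides $G=1$ are named in \cite[Remark 4.2]{nkl}, and we obtain optimal encodings for them as follows. Positive masses of order one satisfy (a). The factor $G=(1+\delta|x-x'|^2)^{-1/2}$, with $\delta>0$ fixed, satisfies (a) after $p$ is replaced by $p+1$. The factor $G=e^{-\ii|x-x'|}$ on the one-dimensional grid $x_i=i$ is handled in Appendix~\ref{app:osc}.

Boundedness of $G$ alone does not suffice for optimality. The obstruction persists for nonnegative matrices whose largest entry has order one.

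\begin{prop}[A further hypothesis is necessary]\label{prop:counter}
Let $d=1$, $p=\frac12$, and let $N$ range over powers of four. Consider the nonnegative matrices satisfying \eqref{eq:decay} with $\|\K\|=1$ and all $K_{ii}\ge\frac12$. No circuit family that accesses $\K$ only through $O(1)$ queries to $\Ok$ gives $(O(1),a,\frac14)$-block-encodings of all these matrices, whatever its gate and ancilla counts.
\end{prop}

The proof, in Appendix~\ref{app:counter}, shows that such an encoding would invert an arbitrary permutation.

\section{Conclusion}

Polynomially decaying kernels on a grid can be block-encoded without hierarchical splitting. The naive circuit reaches the same normalization factor, up to a constant, when each diagonal is repeated according to a bound on its entries. The power law enters the construction only through the easily computed function $F$. It would be interesting to know whether the counting variant, with a cheaper choice of $F$, can also lower concrete gate counts.

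\appendix

\section{Details of the supplementary results}

Theorem~\ref{thm:main} does not depend on this appendix.

\subsection{Block-encoding by counting (Proposition~\ref{prop:counting})}\label{app:counting}

\begin{proof}
Build the intervals of Section~\ref{sec:poly} with $D$ the least power of two that is at least $2N/\varepsilon$. Inequalities \eqref{eq:gap}--\eqref{eq:lower} used only $D\ge N$. So $\alpha':=4\cdot2^B/D$ is $\Theta(\|\W\|)$, and $B=O(\log\frac N\varepsilon)$.

For $h\in\{0,1,2,3\}$ put $K^{(h)}_{ij}=\max\{0,\operatorname{Re}(\ii^{-h}K_{ij})\}$. Then $K_{ij}=\sum_h\ii^hK^{(h)}_{ij}$. Use registers for $u$, $h$, a flag qubit and $j$, and let $z$ be defined by $s_z\le u<s_{z+1}$. The circuit is:
\begin{enumerate}
\item Apply Hadamard gates to $u$ and $h$. Apply the phase $\ii^h$, using one $S$ gate and one $Z$ gate.
\item Flip the flag unless $j+t_z\in\Lambda$ and $u-s_z<DK^{(h)}_{j+t_z,j}$. Computing and erasing this test takes two queries.
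\item Add $t_z$ to $j$ modulo $n$, and apply Hadamard gates to $u$ and $h$.
\end{enumerate}
All arithmetic is reversible, with clean workspace, and costs $O(\polylog\frac N\varepsilon)$ gates.

Fix $i,j,h$ and let $t_z=i-j$. By \eqref{eq:gap}, $DK^{(h)}_{ij}<s_{z+1}-s_z$. Hence exactly $\lceil DK^{(h)}_{ij}\rceil$ values of $u$ send $j$ to $i$ with the flag at zero. The $(i,j)$ entry of the block, multiplied by $\alpha'$, is therefore
\[
\frac1D\sum_{h=0}^3\ii^h\big\lceil DK^{(h)}_{ij}\big\rceil .
\]
This is $K_{ij}$ with its real and imaginary parts rounded away from zero to multiples of $1/D$. The error is at most $\sqrt2/D$ in each entry, and so at most $\sqrt2N/D<\varepsilon$ in norm.
\end{proof}

\subsection{The oscillatory kernel}\label{app:osc}

Let $d=1$, $|K_{ii}|\le1$, and $K_{ij}=e^{-\ii|i-j|}|i-j|^{-p}$ for $i\ne j$. Let $\K'$ be the off-diagonal part, and put $v_j=e^{-\ii j}/\sqrt N$. Then
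\[
\bra{v}\K'\ket{v}=\sum_{t=1}^{N-1}w_t+\sum_{t=1}^{N-1}w_te^{-2\ii t},\qquad w_t=\Big(1-\frac tN\Big)t^{-p}.
\]
The first sum is $\frac12(\bra{\mathbf1}\W\ket{\mathbf1}-1)\ge\frac12(\sigma-1)$. The weights $w_t$ decrease and lie in $[0,1]$, and the partial sums of $e^{-2\ii t}$ have modulus at most $1/\sin1$. Summation by parts thus bounds the modulus of the second sum by $1/\sin1$. It follows that $2\|\K\|\ge\frac12(\sigma-1)-1/\sin1$. Since also $\|\K\|\ge|K_{01}|=1$, we obtain $\|\K\|=\Omega(\sigma)$, and the encoding of Theorem~\ref{thm:main} is optimal.

\subsection{Necessity of a further hypothesis (Proposition~\ref{prop:counter})}\label{app:counter}

We use the following theorem of Ambainis \cite{ambainis}: given oracle access to a permutation $f$ of $R$ elements, finding the preimage of a given element with bounded error takes $\Omega(\sqrt R)$ quantum queries.

\begin{proof}
Write $N=R^2$, identify $\mathbb{C}^N$ with $\mathbb{C}^R\otimes\mathbb{C}^R$, and let $\ket{+}$ be the uniform state in $\mathbb{C}^R$. For a permutation $f$ of $\{0,\dots,R-1\}$ define
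\[
\K_f=\frac12I+\frac12\sum_{x}\ket{x}\!\bra{f(x)}\otimes\ket{+}\!\bra{+}.
\]
Its diagonal entries lie in $[\frac12,1]$. Its other entries are $0$ or $\frac12N^{-1/2}$, so \eqref{eq:decay} holds with $p=\frac12$. It is an average of two contractions and fixes $\ket{\mathbf1}$, so $\|\K_f\|=1$. A query to its entries can be simulated with two queries to $f$.

Suppose that one circuit $U$ with $O(1)$ queries gives an $(\alpha_f,a,\frac14)$-block-encoding of every $\K_f$, where $\alpha_f\le A$ for a constant $A$. If $y=f(x)$, then $\bra{x,+}\K_f\ket{y,+}\ge\frac12$, and so
\[
\big|\bra{0^a,x,+}U\ket{0^a,y,+}\big|\ge\frac1{4A}.
\]
Applying $U$ to $\ket{0^a,y,+}$ and measuring the middle register thus returns $f^{-1}(y)$ with probability at least $(4A)^{-2}$. Repeat this $O(A^2)$ times, checking each outcome with one more query. This inverts $f$ with bounded error and $O(1)$ queries, a contradiction for large $R$.
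\end{proof}

The same experiment limits circuits that are allowed to depend on $f$. Optimal encodings of size $O(\polylog N)$ for all efficiently computable $\K_f$ would give polynomial-size quantum circuits inverting every efficiently computable permutation.

\end{document}
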